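# Minimax Regret for Rectangular Generalized Low-Rank Matrix Bandits with Graph Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized low-rank matrix bandit, the actions are $d_1\times d_2$ matrices, say with $d_1\ge d_2$, and the rewards are governed by an unknown matrix of rank $r$. Wang et al. (2025) added a similarity graph on the actions and stated the regret bound $\tilde O(\zeta\sqrt{d_1d_2\gamma rT}/c_r)$, which requires an exploration distribution and a singular value bound. For arbitrary action sets, the best bound in the literature is $\tilde O(d_1\sqrt{d_2rT})$. We prove the bound
$$\tilde O\Big(\big(rd_1+\sqrt r\,(d_1d_2)^{3/4}\big)\sqrt T\Big)$$
for every fixed action set, with an algorithm that does not know the rank. An informative graph reduces the dimensions in this bound, also for square matrices. When $d_2^3\le r^2d_1$, we determine the minimax regret for every Laplacian spectrum. It is $\tilde\Theta(\min\{D_*,rd_1\}\sqrt T)$, where $D_*$ is an explicit effective dimension of the graph.

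## 1. Introduction

A bandit learner chooses actions one at a time and sees only the rewards of those it chooses. Contextual bandits describe each action by features, so that an observation of one action is informative about the others. In advertising and recommendation, these features record interactions between a user and an item and naturally form a matrix. If a few latent factors drive the response, the unknown coefficient matrix has low rank. It may also be far from square, since items can have many more attributes than users.

Platforms often know, in addition, which actions resemble one another. Wang et al. (2025) encode this knowledge as a graph and combine it with low rank. Their main theorem states the regret bound $\tilde O(\zeta\sqrt{d_1d_2\gamma rT}/c_r)$. Here $\gamma$ bounds a score moment of an exploration distribution, $c_r$ bounds the $r$-th singular value from below, and $\zeta$ is intended to measure the benefit of the graph.

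Their method estimates both singular subspaces before exploiting the low rank. We show that it suffices to locate the subspace on the *short* side, which is much cheaper. Our contributions are as follows.

1. **Methodologically,** we give an elimination algorithm that selects the short-side subspace by a quadratic test and then fits a model of dimension $rd_1$. The rank, $c_r$ and an exploration distribution are not inputs.

2. **Theoretically,** we improve the best known bound for arbitrary action sets by the factor $\min\{\sqrt{d_2/r},(d_1/d_2)^{1/4}\}$, even without a graph. Theorem 3 also quantifies the gain from the graph and allows the parameter to be only approximately of low rank.

3. **On optimality,** Theorem 4 gives a matching lower bound for every Laplacian spectrum when $d_2^3\le r^2d_1$. It also matches for every shape when the graph is sufficiently informative.

For square matrices with an uninformative graph, we only match the known rate $d^{3/2}\sqrt{rT}$. Our gain in that case is that $r$ may be unknown.

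### 1.1. Related Literature

#### 1.1.1. Low-Rank Matrix Bandits

Jun et al. (2019) introduced the scheme of estimating subspaces and then penalizing their complement. Lu et al. (2021) treated arbitrary action sets and generalized linear rewards. They state the bound $\tilde O((d_1+d_2)^{3/2}\sqrt{rT})$. Their proof gives the sharper form $\tilde O(\sqrt{d_1d_2(d_1+d_2)rT})$, which we use as the benchmark. For square matrices they also proved a lower bound $\Omega(dr\sqrt T)$.

Jang et al. (2021) removed the factor $\sqrt r$ for rank-one actions. Huang et al. (2021) obtained rates linear in the dimension when the action set is a Euclidean ball, under spectral conditions. Kang et al. (2022), Jang et al. (2024) and Xue et al. (2026) developed two-stage methods whose $\sqrt T$ bounds depend on $c_r$ and on the quality of exploration. Liu et al. (2026) adapt to the rank in a different model, where fresh actions are drawn each round from a known density.

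#### 1.1.2. Bandits with Graph Information

Laplacian regularization was used for networks of users by Cesa-Bianchi et al. (2013) and Yang et al. (2020), and for graphs on actions by Valko et al. (2014) and Kocák et al. (2020). The last two works bound the regret through an effective dimension and include an elimination algorithm. They do not use low rank.

Our proofs draw on several earlier ideas.

- Cai and Zhang (2018) showed that the two singular subspaces of a rectangular matrix have different estimation thresholds.
- Carpentier et al. (2018) used products of repeated measurements to build rank-adaptive confidence sets.
- Kong and Valiant (2018) showed that the fit of a model can be estimated more cheaply than the model itself. Foster et al. (2019) applied this to model selection in bandits.
- Our designs are volumetric spanners (Hazan and Karnin 2016), found by local search as in Bhaskara et al. (2023). We regularize them in the spirit of Jun et al. (2019) and Camilleri et al. (2021).

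The new step is to select a one-sided subspace on an arbitrary action set and confine the remaining error to a *known ellipsoid*. A mere uniform error bound would not suffice, since it can be amplified by the square root of the model dimension (Lattimore et al. 2020).

### 1.2. Notations and Preliminaries

We assume $d_1\ge d_2$, transposing if necessary. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$. A centered variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/2}$ for all $u$. Constants $c,C>0$ depend only on the reward family. The notation $\tilde O$ hides these and logarithms of $d_1,d_2,T,1/\delta$.

Actions are indexed by $[n]$. For $\mathcal I\subseteq[n]$, a function $h\in\mathbb R^{\mathcal I}$ and a list $J$ of elements of $\mathcal I$, we write $h_J$ for the vector of values along $J$. Lists may contain repetitions.

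**Definition 1 (Envelope).** An envelope on $\mathcal I$ is a family $\psi=(\psi_i)_{i\in\mathcal I}$ of vectors in a Euclidean unit ball. For $h\in\mathbb R^{\mathcal I}$ and a subspace $S\subseteq\mathbb R^{\mathcal I}$, set
$$\|h\|_\psi=\min\{\|w\|:h(i)=\langle\psi_i,w\rangle\text{ for all }i\in\mathcal I\},\qquad \operatorname{dist}_\psi(h,S)=\min_{g\in S}\|h-g\|_\psi ,$$
where $\min\emptyset=\infty$.

**Definition 2 (Design).** Let $k\ge1$ and $\dim S\le k$. For a list $J$, let $\Psi$ have the rows $\psi_j^\top$, $j\in J$, and let $G=I+\Psi\Psi^\top$. A design for $(S,k,\psi)$ is a list $J$ of length $4k$, together with vectors $\alpha_i\in\mathbb R^{4k}$, such that
$$g(i)=\langle\alpha_i,g_J\rangle\quad\text{and}\quad\|\alpha_i\|_G\le4\qquad\text{for all }g\in S,\ i\in\mathcal I.$$

Since $G\succeq I$ and $\Psi^\top G^{-1}\Psi\preceq I$, we have
$$|h(i)|\le\|h\|_\psi,\qquad\|h_J\|_{G^{-1}}\le\|h\|_\psi,\qquad\|\alpha_i\|\le4.\tag{1}$$

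**Definition 3 (Sketch and its cost).** A sketch is a family $Z=(Z_1,\dots,Z_n)$ of $d_1\times d_2$ matrices with $\|Z_i\|_F\le1$. Let $a\ge b\ge1$ and $1\le D\le ab$. The sketch has type $(a,b,D)$ if, possibly after transposing all matrices:

- all column spaces lie in one subspace of dimension $a$;
- all row spaces lie in one subspace of dimension $b$;
- the $Z_i$ span a space of dimension at most $D$.

With $H(k)=\min\{k,\sqrt k+\log n\}$, its cost at rank $r$ is
$$N_r(Z)=\min\big\{DH(D),\ arH(ar)+Dr\sqrt{ab}\big\}.$$
In particular, $N_r(Z)\le\min\{D^2,\ a^2r^2+Dr\sqrt{ab}\}$ for every $n$.

### 1.3. Organization of This Paper

Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the guarantees, Section 5 compares them with earlier bounds, and Section 6 concludes. The proofs are in the supplemental material.

## 2. Problem Formulation

The action set $\mathcal X=\{X_1,\dots,X_n\}\subset\mathbb R^{d_1\times d_2}$ is fixed and known, and the parameter $\Theta^*$ is unknown. Write $\theta^*=\operatorname{vec}(\Theta^*)$ and $f(i)=\langle X_i,\Theta^*\rangle$.

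As in Wang et al. (2025), rewards come from a known canonical exponential family with dispersion $\phi$. Each play of action $i$ gives an independent reward whose density is proportional to $e^{yf(i)/\phi}$ with respect to a base measure. Its mean is $\mu(f(i))$, and its noise is $\omega$-sub-Gaussian. The regret of the actions $i_1,\dots,i_T$ is
$$R_T=\sum_{t=1}^T\Big[\max_i\mu(f(i))-\mu(f(i_t))\Big].$$
Let $\tau_r$ be the Frobenius distance from $\Theta^*$ to the matrices of rank at most $r$. Thus $\tau_r=0$ in the usual low-rank model.

An undirected graph $\mathcal G$ on $[n]$, with Laplacian $L$, is also given, together with a smoothness level $E>0$. Let $\tilde X$ have the rows $\operatorname{vec}(X_i)^\top$, and define
$$Q=I+E^{-2}\tilde X^\top L\tilde X .$$
Its eigenvalues are $1\le\lambda_1\le\dots\le\lambda_{d_1d_2}$, and we set $\lambda_{d_1d_2+1}=\infty$. The *error* of a sketch is
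$$\varrho(Z)=\max_i\|\operatorname{vec}(X_i-Z_i)\|_{Q^{-1}}.$$
For fixed $E$, adding edges can only decrease this error.

The *spectral sketch* $Z^{(D)}$ projects each $\operatorname{vec}(X_i)$ orthogonally onto the first $D$ eigenvectors of $Q$. It has type $(d_1,d_2,D)$ and error at most $\lambda_{D+1}^{-1/2}$. In particular, $Z^{(d_1d_2)}$ has error zero.

## 3. Method

Fix $\delta\in(0,1)$ and put $\ell=\log(32d_1^2d_2^2T^2/\delta)$. Let $\mathcal Z$ be a finite library of sketches that includes the spectral ones. In each phase, the algorithm doubles a guess $s$ for the rank until it has a suitable subspace, and then discards poor actions.

> **Algorithm 1. Graph-Based Test, Refine and Eliminate**
>
> Set $\mathcal I=[n]$. For $\varepsilon=\frac12,\frac14,\dots$, until $T$ rounds have been played:
>
> 1. For $s=1,2,4,\dots$:
>    - (a) Choose $Z\in\mathcal Z$ minimizing $N_s(Z)$ subject to $\varrho(Z)\le\varepsilon$. Let $(a,b,D)$ be its type, and form $\mathcal F$ and $\psi$ by (2).
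>    - (b) If $DH(D)\le asH(as)+2\ell Ds\sqrt{ab}$, set $(S,k,\psi')=(\mathcal F,D,\psi)$ and go to line 2.
>    - (c) Run the test of Section 3.1. If it accepts $V$, set $S=S_V$ and $k=as$, define $\psi'$ by (4), and go to line 2.
> 2. Compute $\hat f$ from $(S,k,\psi')$ as in Section 3.2.
> 3. Replace $\mathcal I$ by $\{i\in\mathcal I:\hat f(i)\ge\max_{j\in\mathcal I}\hat f(j)-520\varepsilon\}$.

All observations are collected through *probes*. Let $\bar\mu$ agree with $\mu$ on $[-1,1]$ and continue along the tangent lines outside this interval. A probe of action $i$ at level $\sigma\le1$ plays $i$ for $\lceil C_0/\sigma^2\rceil$ rounds and returns $\bar\mu^{-1}$ of the average reward. Lemma 1 specifies $C_0$.

### 3.1. Selection of Subspace with Graph Information

On the active set $\mathcal I$, define a function space and an envelope by
$$\mathcal F=\{i\mapsto\langle Z_i,\Theta\rangle:\Theta\in\mathbb R^{d_1\times d_2}\},\qquad
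\psi_i=\frac1{\sqrt2}\Big(\frac{Q^{-1/2}\operatorname{vec}(X_i-Z_i)}{\varepsilon},\ \operatorname{vec}(Z_i)\Big).\tag{2}$$

Let the columns of $U_0$ and $V_0$ be orthonormal bases of the $a$- and $b$-dimensional subspaces in Definition 3. Let $\mathcal N$ consist of the $b\times s$ matrices whose entries are integer multiples of $\varepsilon/\sqrt{bs}$ in $[-1,1]$. Each $V\in\mathcal N$ gives a candidate subspace
$$S_V=\{i\mapsto\langle Z_i,U_0WV^\top V_0^\top\rangle:W\in\mathbb R^{a\times s}\}\subseteq\mathcal F,\qquad\dim S_V\le as.$$

Take a design $(J,\alpha)$ for $(\mathcal F,D,\psi)$. Probe every entry of $J$ twice, at the level given by $\sigma^2=\varepsilon^2/(12\ell s\sqrt{ab})$. This yields two independent vectors $y,y'\in\mathbb R^{4D}$. Let $P_V$ be the orthogonal projector onto $\{G^{-1/2}g_J:g\in S_V\}$, and compute
$$\hat\Delta_V=y^\top K_Vy',\qquad K_V=G^{-1/2}(I-P_V)G^{-1/2}.\tag{3}$$
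If $\min_V\hat\Delta_V\le39\varepsilon^2$, the test accepts a minimizer and returns the envelope
$$\psi'_i=\big(\psi_i,\ G^{1/2}\alpha_i\big)/\sqrt{17}.\tag{4}$$
Otherwise it rejects.

Each candidate has dimension at most $as$, and there are $e^{\tilde O(bs)}$ candidates. Because $y$ and $y'$ are independent, the pure noise in (3) has size $\tilde O(\sigma^2\sqrt{as\cdot bs})$, uniformly over the candidates. Fitting the matrix itself would incur a squared error of order $\sigma^2as$. This difference is the source of our improvement.

### 3.2. Graph-Based Action Selection Strategy

Take a new design $(J,\alpha)$ for $(S,k,\psi')$. Probe each entry of $J$ once, at the level given by $\sigma^2=\varepsilon^2/(8\ell H(k))$, to obtain $y\in\mathbb R^{4k}$. The estimates used for elimination are
$$\hat f(i)=\langle\alpha_i,y\rangle,\qquad i\in\mathcal I.$$
Through $\psi'$, this design accounts for both the directions suppressed by the graph and the error in the selected subspace.

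## 4. Theory

We analyze the two steps in turn and then combine them.

### 4.1. Assumptions

**Assumption 1 (Bounded Norm).** $\|\Theta^*\|_F\le1$ and $\|X_i\|_F\le1$ for all $i$.

**Assumption 2 (The Inverse Link Function).** $0<c_\mu\le\mu'\le k_\mu$ on $[-1,1]$.

**Assumption 3 (Graph Smoothness).** $f^\top Lf\le E^2$.

These are in force throughout. The first two are those of Wang et al. (2025), whose assumption on the exploration distribution we drop. The third holds automatically if $E^2\ge\|\tilde X^\top L\tilde X\|$, so it only records what is known about the graph. Assumptions 1 and 3 give $\|\theta^*\|_Q^2\le2$.

Sub-Gaussian noise makes the log-partition function finite and smooth on $\mathbb R$. Hence $M_\mu=\max_{[-1,1]}|\mu''|$ is finite.

### 4.2. Deriving Error Bound for Subspace Selection with Graph Information

The first lemma removes the nonlinearity of the link, and the second supplies the designs.

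**Lemma 1.** *Let $C_0=\max\{1,\,2\omega^2/c_\mu^2,\,M_\mu\omega^2/(2c_\mu^3)\}$. A probe of action $i$ at level $\sigma$ returns $f(i)+e+\xi$. Here $\xi$ is centered and $\sigma$-sub-Gaussian, and $e$ is a number determined by $f(i)$ and $\sigma$ with $|e|\le\sigma^2$.*

**Lemma 2.** *A design exists for every $(S,k,\psi)$ and can be found with polynomially many arithmetic operations.*

In Theorems 1 and 2, the inputs are fixed before the probes are made, and $1/(2\sqrt T)\le\varepsilon\le1/2$.

**Theorem 1 (Error Bound for Subspace Selection).** *Suppose that $\varrho(Z)\le\varepsilon$ and $s\le b$. The test uses at most $C\ell Ds\sqrt{ab}/\varepsilon^2$ rounds. With probability at least $1-\delta/(d_2T)$, both of the following hold.*

1. *If $\tau_s\le\varepsilon$, the test accepts.*
2. *If the test accepts $V$, then $\operatorname{dist}_{\psi'}(f,S_V)\le51\varepsilon$.*

The second statement holds whatever the rank of $\Theta^*$ is. This is why the rank need not be known.

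### 4.3. Analyzing the Graph-Based Action Selection Strategy

**Theorem 2 (The Confidence Width).** *Suppose that $\dim S\le k\le d_1d_2$ and $\operatorname{dist}_{\psi'}(f,S)\le51\varepsilon$. The procedure of Section 3.2 uses at most $C\ell kH(k)/\varepsilon^2$ rounds. With probability at least $1-\delta/(d_2T)$,*
$$\max_{i\in\mathcal I}|\hat f(i)-f(i)|\le260\varepsilon .$$

### 4.4. Deriving Overall Regret Bound

**Theorem 3 (Overall Regret).** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le C\min_{1\le r\le d_2}\ \min_{Z\in\mathcal Z}\Big\{\ell\sqrt{N_r(Z)\,T}+\big(\varrho(Z)+\tau_r\big)T\Big\}.$$
*Its number of arithmetic operations and evaluations of $\bar\mu^{-1}$ is polynomial in $n,d_1,d_2,T$ and $|\mathcal Z|$.*

Substituting the spectral sketches gives an explicit form.

**Corollary 1.** *If $\Theta^*$ has rank at most $r$, then with probability at least $1-\delta$,*
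$$R_T\le C\min_{1\le D\le d_1d_2}\Big\{\ell\min\big\{D,\ rd_1+\sqrt{rD}\,(d_1d_2)^{1/4}\big\}\sqrt T+\frac{T}{\sqrt{\lambda_{D+1}}}\Big\}.\tag{5}$$
*In particular, for every graph, including the empty one,*
$$R_T\le C\ell\big(rd_1+\sqrt r\,(d_1d_2)^{3/4}\big)\sqrt T.\tag{6}$$

These bounds do not depend on $n$. Thus (6) extends to any compact action set by passing to a $1/T$-net, which adds at most $k_\mu$ to the regret.

To discuss optimality, fix the reward family, a rank $r\le d_2$, and a spectrum $(\lambda_j)$ with $\lambda_1\le T$. Define
$$\mathfrak R=\sup_{(\mathcal X,\mathcal G,E)}\ \inf_{\text{policy}}\ \sup_{\Theta^*}\ \mathbb ER_T,\qquad D_*=\max\{j:j^2\lambda_j\le T\}.$$
The first supremum is over instances whose matrix $Q$ has this spectrum. The second is over parameters of rank at most $r$ that satisfy the assumptions.

**Theorem 4 (Minimax Regret).** *We always have $\mathfrak R\ge c\min\{D_*,rd_1\}\sqrt T$. If at most $rd_1\sqrt{d_1/d_2}$ of the eigenvalues are smaller than $T/(rd_1)^2$, then also*
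$$\mathfrak R\le C\log(2d_1T)\min\{D_*,rd_1\}\sqrt T.$$
*This condition holds for every spectrum when $d_2^3\le r^2d_1$.*

For such shapes, the graph therefore multiplies the minimax regret by exactly $\min\{1,D_*/(rd_1)\}$, up to a logarithm.

## 5. Comparison with State-of-the-Art Bounds

The comparison is analytical, and we report no numerical experiments.

### 5.1. Bounds without Graph Information

Some earlier bounds contain constants that depend on the dimensions under Assumption 1.

- **Score moment.** Integration by parts, on which score-based estimators rely, gives $1\le\gamma\,\mathbb EX_{jk}^2$ for each entry of the exploratory action. Summing over entries yields $\gamma\ge d_1d_2$.
- **Singular value.** We have $c_r\le r^{-1/2}$.
- **Graph factor.** Wang et al. (2025, Appendix B) define $\zeta=\|A\|\|B\|$ for matrices satisfying $\|A^{-1}\|,\|B^{-1}\|\le1$. These inequalities force $\zeta\ge1$, so this factor cannot reduce their bound.
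- **Design constant.** The constant $B_{\min}$ of Jang et al. (2024) bounds both partial traces of an inverse design covariance, whose trace is at least $(d_1d_2)^2$. Hence $B_{\min}\ge d_1^2d_2$.

| Work | Bound on $R_T/\sqrt T$, up to logarithms | Requires |
|---|---|---|
| Wang et al. (2025) | $\zeta\sqrt{d_1d_2\gamma r}/c_r\ge rd_1d_2$ | $r$, $c_r$, exploration distribution |
| Kang et al. (2022), Xue et al. (2026), with $\gamma$ explicit | at least $\sqrt{\gamma d_1r}/c_r\ge rd_1\sqrt{d_2}$ | $r$, $c_r$, exploration distribution |
| Jang et al. (2024) | at least $\sqrt{B_{\min}}\,\lVert\Theta^*\rVert_*/c_r\ge rd_1\sqrt{d_2}$ | $c_r$ |
| Lu et al. (2021) | $d_1\sqrt{d_2r}$ | $r$ |
| Corollary 1 | $rd_1+\sqrt r(d_1d_2)^{3/4}$ | none of these |

For example, take $r=1$, $d_1=d^3$ and $d_2=d$. The bound of Wang et al. is at least $d^4\sqrt T$, and that of Lu et al. is $d^{7/2}\sqrt T$. Ours is the optimal $d^3\sqrt T$.

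If the actions have rank one, a $1/T$-net has $\log n=\tilde O(d_1)$. Theorem 3 then gives
$$\tilde O\Big(\min\big\{d_1\sqrt{d_2},\ \sqrt r\,\big(d_1+(d_1d_2)^{3/4}\big)\big\}\sqrt T\Big).$$
The first entry is the bound of Jang et al. (2021). The second is smaller when $r\ll\min\{d_2,\sqrt{d_1/d_2}\}$.

These gains concern very large or continuous action sets. When $\log n\lesssim r\sqrt{d_1d_2}$, the standard finite-action bound $\tilde O(\sqrt{d_1d_2T\log n})$ is already at least as good as (6). Our running time is polynomial in $n$, and not in the dimensions alone.

### 5.2. The Impact of Graph Information

Let $d_1=d_2=d$. Suppose that $rd\ll D\ll d^2$ and $\lambda_{D+1}\ge T/(rdD)$. Then (5) gives $\tilde O(\sqrt{rdD\,T})$. This improves on both the rate $D\sqrt T$ of a $D$-dimensional linear model and the low-rank rate $d^{3/2}\sqrt{rT}$.

A graph can also make a square problem rectangular. Let the actions be all user–item pairs $p_uq_v^\top$, with $(u,v)$ adjacent to $(u',v)$ when $u$ and $u'$ are friends. Suppose every user is within $h$ friendship links of one of $b\le d$ representatives. Replacing each user by a representative gives a sketch of type $(d,b,db)$. Cauchy–Schwarz along a path shows that its error is at most $E\sqrt h$.

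The regret analysis uses the graph only through $\|\theta^*\|_Q^2\le2$, so we may pass to a net of the actions while keeping $Q$. With this sketch in the library, the regret is
$$\tilde O\Big(\sqrt r\,\big(d+(db)^{3/4}\big)\sqrt T+E\sqrt h\,T\Big).$$

## 6. Conclusion

Selecting only the short-side subspace replaces the larger dimension by the geometric mean of the two dimensions in the cost of exploration. This improves the known regret bounds on arbitrary fixed action sets and removes the need to know the rank. It yields the minimax rate for sufficiently rectangular matrices and for sufficiently informative graphs. We do not claim that the term $\sqrt r(d_1d_2)^{3/4}$ is necessary. Our results do not determine the minimax rate for square matrices without a graph.

## References

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1).

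Bhaskara A, Mahabadi S, Vakilian A (2023) Tight bounds for volumetric spanners and applications. *NeurIPS*.

Cai TT, Zhang A (2018) Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46(1).

Camilleri R, Katz-Samuels J, Jamieson K (2021) High-dimensional experimental design and kernel bandits. *ICML*.

Carpentier A, Klopp O, Löffler M, Nickl R (2018) Adaptive confidence sets for matrix completion. *Bernoulli* 24.

Cesa-Bianchi N, Gentile C, Zappella G (2013) A gang of bandits. *NeurIPS*.

Foster DJ, Krishnamurthy A, Luo H (2019) Model selection for contextual bandits. *NeurIPS*.

Hazan E, Karnin Z (2016) Volumetric spanners: An efficient exploration basis for learning. *JMLR* 17.

Huang B, Huang K, Kakade SM, Lee JD, Lei Q, Wang R, Yang J (2021) Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.

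Jang K, Jun KS, Yun SY, Kang W (2021) Improved regret bounds of bilinear bandits using action space analysis. *ICML*.

Jang K, Zhang C, Jun KS (2024) Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*.

Jun KS, Willett R, Wright S, Nowak R (2019) Bilinear bandits with low-rank structure. *ICML*.

Kang Y, Hsieh CJ, Lee TCM (2022) Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*.

Kocák T, Munos R, Kveton B, Agrawal S, Valko M (2020) Spectral bandits. *JMLR* 21.

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. *NeurIPS*.

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Liu Z, Kang Y, Lee TCM (2026) Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025.

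Lu Y, Meisami A, Tewari A (2021) Low-rank generalized linear bandit problems. *AISTATS*.

Valko M, Munos R, Kveton B, Kocák T (2014) Spectral bandits for smooth graph functions. *ICML*.

Wang Y, Li J, Kang Y, Gao S, Xiao Z (2025) Generalized low-rank matrix contextual bandits with graph information. arXiv:2507.17528.

Xue B, Cheng J, Jing H, Li H, Qiu S (2026) Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

Yang K, Toni L, Dong X (2020) Laplacian-regularized graph bandits: Algorithms and theoretical analysis. *AISTATS*.

# Supplemental Material

## A. Proof of Lemma 1

Let $\bar y$ be the average of $t=\lceil C_0/\sigma^2\rceil$ rewards, and let $\chi=\bar\mu^{-1}$. The function $\chi$ is $c_\mu^{-1}$-Lipschitz, and its derivative $\chi'=1/(\bar\mu'\circ\chi)$ is $M_\mu c_\mu^{-3}$-Lipschitz. A Taylor expansion at $\mathbb E\bar y=\mu(f(i))$ gives
$$|\mathbb E\chi(\bar y)-f(i)|\le\frac{M_\mu}{2c_\mu^3}\operatorname{Var}(\bar y)\le\frac{M_\mu\omega^2}{2c_\mu^3t}\le\sigma^2.$$

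Put $\xi=\chi(\bar y)-\mathbb E\chi(\bar y)$, and let $\bar y'$ be an independent copy of $\bar y$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{u\xi}\le\mathbb E\cosh\big(u(\chi(\bar y)-\chi(\bar y'))\big)\le\mathbb E\cosh\frac{u(\bar y-\bar y')}{c_\mu}\le e^{u^2\omega^2/(c_\mu^2t)}\le e^{u^2\sigma^2/2}.\qquad\square$$

## B. Proof of Lemma 2

If $S=\{0\}$, take $\alpha_i=0$. Otherwise let $k'=\dim S$, and write the elements of $S$ as $g(i)=\langle z_i,\vartheta\rangle$, where the $z_i$ span $\mathbb R^{k'}$. Let $\psi_i\in\mathbb R^p$, $u_i=(z_i,\psi_i)$ and $m=4k$. For a list $J$ of length $m$, define
$$\Sigma_J=\sum_{j\in J}u_ju_j^\top+\operatorname{diag}(0_{k'},I_p).$$
Then $\|(\vartheta,w)\|_{\Sigma_J}^2=\|g_J+\Psi w\|^2+\|w\|^2$. We will use the ridge regression identity
$$\min_w\big\{\|v+\Psi w\|^2+\|w\|^2\big\}=\|v\|_{G^{-1}}^2.\tag{7}$$

**Step 1: choosing the list.** In polynomial time one can select $k'$ of the $z_i$ so that every $z_i$ is a linear combination of them with coefficients in $[-2,2]$ (Awerbuch and Kleinberg 2008). Use these as the coordinate basis, and start from any list that contains them. Then $\det\Sigma_J\ge1$.

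While replacing a single entry of $J$ more than doubles $\det\Sigma_J$, make such a replacement. Every list has determinant at most $(1+m(4k+1))^{k+p}$. The search therefore stops after polynomially many replacements. Let $J$ be the final list and $\Sigma=\Sigma_J$.

**Step 2: some entry has leverage at most $3/4$.** Let $U$ have the rows $u_j^\top$, $j\in J$, and let $\Pi=U\Sigma^{-1}U^\top$. Completing the square and applying (7) gives, for every $v\in\mathbb R^m$,
$$v^\top(I-\Pi)v=\min_{g\in S,\,w}\big\{\|v-g_J-\Psi w\|^2+\|w\|^2\big\}=\min_{g\in S}\|v-g_J\|_{G^{-1}}^2.$$
Hence $I-\Pi=G^{-1/2}(I-P)G^{-1/2}$ for an orthogonal projector $P$ of rank at most $k$. Since $G\succeq I$ and $\operatorname{tr}G\le2m$,
$$\operatorname{tr}(I-\Pi)\ge\operatorname{tr}G^{-1}-k\ge\frac{m^2}{\operatorname{tr}G}-k\ge\frac m4.$$
So some entry $j$ of $J$ satisfies $\|u_j\|_{\Sigma^{-1}}^2\le3/4$.

**Step 3: every action has bounded leverage.** Let $\Sigma'=\Sigma-u_ju_j^\top$. Then $\det\Sigma'\ge\frac14\det\Sigma$ and $0\prec\Sigma'\preceq\Sigma$. By the stopping rule, every $i\in\mathcal I$ satisfies
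$$2\det\Sigma\ge\det(\Sigma'+u_iu_i^\top)\ge\tfrac14\det\Sigma\,\big(1+\|u_i\|_{\Sigma^{-1}}^2\big).$$
Thus $\|u_i\|_{\Sigma^{-1}}^2\le7$.

**Step 4: the weights.** Given $g\in S$, let $w$ attain the minimum in (7) for $v=g_J$. Then $\|w\|\le\|g_J\|_{G^{-1}}$. By Cauchy–Schwarz and Step 3,
$$|g(i)+\langle\psi_i,w\rangle|\le\sqrt7\,\|g_J\|_{G^{-1}}.$$
Therefore $|g(i)|\le4\|g_J\|_{G^{-1}}$. So $g_J\mapsto g(i)$ is a well-defined linear functional of norm at most 4 on a subspace of $(\mathbb R^m,\|\cdot\|_{G^{-1}})$. Extend it by zero on the orthogonal complement. The extension has the form $\langle\alpha_i,\cdot\rangle$ with $\|\alpha_i\|_G\le4$. $\square$

## C. Proof of Theorem 1

We first record a standard bound for decoupled quadratic forms.

**Lemma C.1.** *Let $\xi,\xi'$ be random vectors whose coordinates are all independent, centered and $\sigma$-sub-Gaussian. Let $\|\Gamma\|\le1$ and $\operatorname{rank}\Gamma\le k$. For $x>0$, with probability at least $1-2e^{-x}$,*
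$$|\xi^\top\Gamma\xi'|\le2\sigma^2(\sqrt{kx}+x).$$

*Proof.* Let $\eta,\eta'$ be independent standard Gaussian vectors, and let $s_l$ be the singular values of $\Gamma$. We have $\mathbb Ee^{\langle v,\xi\rangle}\le\mathbb Ee^{\sigma\langle v,\eta\rangle}$ for every $v$, and likewise for $\xi'$. Applying this to each vector in turn gives, for $|u|\le1/2$,
$$\mathbb Ee^{u\xi^\top\Gamma\xi'/\sigma^2}\le\mathbb Ee^{u\eta^\top\Gamma\eta'}=\prod_l(1-u^2s_l^2)^{-1/2}\le e^{ku^2}.$$
Take $u=\min\{1/2,\sqrt{x/k}\}$. By Markov's inequality, $|\xi^\top\Gamma\xi'|$ exceeds $\sigma^2(ku+x/u)$ with probability at most $2e^{-x}$. Finally, $ku+x/u\le2(\sqrt{kx}+x)$. $\square$

*Proof of Theorem 1.* The test makes $8D$ probes of at most $2C_0/\sigma^2$ rounds each, which gives the stated cost.

**Step 1: approximation.** Let $f_0(i)=\langle Z_i,\Theta^*\rangle$, so that $f_0\in\mathcal F$. By (2), for any matrix $\Xi$,
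$$f(i)-f_0(i)+\langle Z_i,\Xi\rangle=\big\langle\psi_i,\ \sqrt2\,(\varepsilon Q^{1/2}\theta^*,\operatorname{vec}\Xi)\big\rangle.\tag{8}$$
The second argument on the right has squared norm at most $4\varepsilon^2+2\|\Xi\|_F^2$. Taking $\Xi=0$ gives
$$\|f-f_0\|_\psi\le2\varepsilon.\tag{9}$$

Now suppose $\tau_s\le\varepsilon$, and let $\Theta_s$ be a best approximation of $\Theta^*$ of rank at most $s$. Since $s\le b$, we can write $U_0^\top\Theta_sV_0=WV_*^\top$, where $V_*\in\mathbb R^{b\times s}$ has orthonormal columns and $\|W\|_F\le1$. Rounding the entries of $V_*$ toward zero gives $V^\circ\in\mathcal N$ with $\|V^\circ-V_*\|_F\le\varepsilon$. Define
$$g^\circ(i)=\langle Z_i,U_0W(V^\circ)^\top V_0^\top\rangle,\qquad\Xi=\Theta^*-\Theta_s+U_0W(V_*-V^\circ)^\top V_0^\top.$$
Then $\|\Xi\|_F\le2\varepsilon$. Because $Z_i=U_0U_0^\top Z_iV_0V_0^\top$, we also have $f_0(i)-g^\circ(i)=\langle Z_i,\Xi\rangle$. By (8),
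$$g^\circ\in S_{V^\circ}\quad\text{and}\quad\|f-g^\circ\|_\psi\le4\varepsilon.\tag{10}$$

**Step 2: concentration.** This step does not assume $\tau_s\le\varepsilon$. Put $\beta=s\sqrt{ab}$, so that $\beta\ge\max\{\sqrt D,bs\}$ and $12\sigma^2\beta\ell=\varepsilon^2$.

By Lemma 1, $y=\bar f+\xi$ and $y'=\bar f+\xi'$, with $\xi,\xi'$ as in Lemma C.1. The common mean satisfies
$$\|\bar f-f_J\|\le2\sqrt D\,\sigma^2\le\varepsilon.\tag{11}$$
Define $\Delta_V\ge0$ by $\Delta_V^2=\bar f^\top K_V\bar f=\min_{g\in S_V}\|\bar f-g_J\|_{G^{-1}}^2$. Then
$$\hat\Delta_V-\Delta_V^2=(\xi+\xi')^\top K_V\bar f+\xi^\top G^{-1}\xi'-\xi^\top G^{-1/2}P_VG^{-1/2}\xi'.$$
We bound the absolute value of each of the three terms.

- Since $0\preceq K_V\preceq I$, we have $\|K_V\bar f\|\le\Delta_V$. The first term is therefore $\sqrt2\sigma\Delta_V$-sub-Gaussian. Except with probability $2e^{-bs\ell}$, it is at most $2\sigma\Delta_V\sqrt{bs\ell}\le\frac12\Delta_V^2+2\sigma^2\beta\ell$.
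- The second term does not depend on $V$. By Lemma C.1, except with probability $2e^{-\ell}$, it is at most $2\sigma^2(\sqrt{4D\ell}+\ell)\le6\sigma^2\beta\ell$.
- The matrix in the third term has rank at most $as$. By Lemma C.1, except with probability $2e^{-bs\ell}$, this term is at most $2\sigma^2(\sqrt{as\cdot bs\ell}+bs\ell)\le4\sigma^2\beta\ell$.

The grid has size
$$|\mathcal N|\le(3\sqrt{bs}/\varepsilon)^{bs}\le(6d_2\sqrt T)^{bs}.\tag{12}$$
By a union bound, the total failure probability is at most
$$4\big(6d_2\sqrt T\,e^{-\ell}\big)^{bs}+2e^{-\ell}\le26d_2\sqrt T\,e^{-\ell}\le\frac{\delta}{d_2T}.$$
Outside this event,
$$|\hat\Delta_V-\Delta_V^2|\le\tfrac12\Delta_V^2+\varepsilon^2\qquad\text{for all }V\in\mathcal N.\tag{13}$$

**Step 3: acceptance.** If $\tau_s\le\varepsilon$, then (1), (10) and (11) give $\Delta_{V^\circ}\le5\varepsilon$. By (13), $\hat\Delta_{V^\circ}\le38.5\varepsilon^2$, so the test accepts.

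**Step 4: the accepted subspace.** If $V$ is accepted, (13) gives $\Delta_V^2\le80\varepsilon^2$. By (11), some $g\in S_V$ satisfies $\|(f-g)_J\|_{G^{-1}}\le10\varepsilon$. By (1) and (9), the vector $v=G^{-1/2}(f_0-g)_J$ then has norm at most $12\varepsilon$.

Since $f_0-g\in\mathcal F$, the design gives $f_0(i)-g(i)=\langle G^{1/2}\alpha_i,v\rangle$. By (9), $f(i)-f_0(i)=\langle\psi_i,w\rangle$ for some $w$ with $\|w\|\le2\varepsilon$. Adding these,
$$f(i)-g(i)=\langle\psi'_i,\sqrt{17}\,(w,v)\rangle\qquad\text{for all }i\in\mathcal I.$$
Here $\|\psi'_i\|^2\le(1+16)/17=1$, so $\psi'$ is an envelope, and $\sqrt{17(4+144)}<51$. $\square$

## D. Proof of Theorem 2

There are $4k$ probes of at most $2C_0/\sigma^2$ rounds each, which gives the stated cost.

Write $f=g+h$ with $g\in S$ and $\|h\|_{\psi'}\le51\varepsilon$. By Lemma 1, $y=f_J+e+\xi$ with $\|e\|\le2\sqrt k\,\sigma^2$. The design reproduces $g$ exactly, so
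$$\hat f(i)-f(i)=\langle\alpha_i,h_J\rangle-h(i)+\langle\alpha_i,e\rangle+\langle\alpha_i,\xi\rangle.$$
By (1) and $\|\alpha_i\|_G\le4$, the first two terms together are at most $5\cdot51\varepsilon=255\varepsilon$ in absolute value. Since $H(k)\ge\sqrt k$, the third is at most $8\sqrt k\,\sigma^2\le\varepsilon$.

It remains to bound the last term by $4\varepsilon$ for all $i$.

- **If $H(k)=k$:** all $4k$ coordinates of $\xi$ are at most $\sigma\sqrt{2\ell}$ in absolute value, except with probability $8ke^{-\ell}$. In that case $\|\xi\|\le\varepsilon$, and the bound follows from $\|\alpha_i\|\le4$.
- **If $H(k)=\sqrt k+\log n$:** each $\langle\alpha_i,\xi\rangle$ is $4\sigma$-sub-Gaussian. The probability that any of them exceeds $4\varepsilon$ in absolute value is at most $2ne^{-4\ell H(k)}\le2e^{-\ell}$.

Both failure probabilities are at most $\delta/(d_2T)$. $\square$

## E. Proof of Theorem 3

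**Step 1: the good event.** A completed phase with accuracy $\varepsilon$ lasts at least $\varepsilon^{-2}$ rounds. Hence every phase that starts has $\varepsilon\ge1/(2\sqrt T)$, and at most $T$ phases start.

If $s\ge b$, then $as\ge D$ and line 1(b) ends the inner loop. Tests are therefore run only when $s<b\le d_2$. A phase contains at most $\lceil\log_2d_2\rceil$ tests and one estimation, which is at most $d_2$ calls in total.

Each call uses fresh rewards, so Theorems 1 and 2 apply conditionally on the past. For this purpose, imagine that a call interrupted at round $T$ is completed. The hypothesis of Theorem 2 follows from (9) after line 1(b), and from Theorem 1 after line 1(c). By a union bound, all calls satisfy their guarantees with probability at least $1-\delta$. We work on this event.

By Theorem 2, an optimal action is never eliminated. Every action that survives the phase with accuracy $\varepsilon$ satisfies $\max f-f(i)\le1040\varepsilon$. Thus each round of the phase with accuracy $\varepsilon$ incurs regret at most $2080k_\mu\varepsilon$. This also holds in the first phase, since $|f|\le1$.

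**Step 2: the length of a phase.** Fix $r$ and $Z\in\mathcal Z$, and write $N=N_r(Z)$. Put
$$\varepsilon_*=\max\big\{\varrho(Z),\ \tau_r,\ \ell\sqrt{N/T}\big\}.$$
Consider a phase with $\varepsilon\ge\varepsilon_*$. By Theorem 1, the inner loop ends no later than the power of two in $[r,2r)$.

The sketch $Z$ is feasible in line 1(a). Also, $kH(k)$ is nondecreasing and $H(2k)\le2H(k)$. So every sketch $Z'$ selected in this phase satisfies
$$N_s(Z')\le N_s(Z)\le4N.$$
There are two cases for each value of $s$.

- If line 1(c) is reached, then $N_s(Z')=asH(as)+Ds\sqrt{ab}$. The test, together with the estimation that may follow it, costs at most $C\ell N/\varepsilon^2$ rounds.
- If line 1(b) ends the loop, then $DH(D)\le2\ell N_s(Z')$. The estimation costs at most $C\ell^2N/\varepsilon^2$ rounds.

The first case occurs at most $\ell$ times and the second at most once. The phase therefore lasts at most $C\ell^2N/\varepsilon^2$ rounds.

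**Step 3: summation.** By Steps 1 and 2 and a geometric sum, the phases with $\varepsilon\ge\varepsilon_*$ contribute at most
$$C\ell^2N/\varepsilon_*\le C\ell\sqrt{NT}$$
to the regret. All later phases together contribute at most $C\varepsilon_*T$. The good event does not depend on $r$ or $Z$, so we may minimize over both.

**Step 4: running time.** Line 1(c) is reached only if
$$\sqrt D+\log n\ge H(D)>2\ell s\sqrt{ab}.$$
Since $D\le ab$ and $b\le a$, this implies $\log n>bs\ell$. By (12), $|\mathcal N|\le n$. The remaining operations are linear algebra and the searches of Lemma 2. $\square$

## F. Proof of Theorem 4

Put $k=rd_1$.

**Upper bound.** Apply (5) with $\delta=1/(2T)$. The failure event adds at most $k_\mu$ to the expected regret.

First take $D=D_*$. Then $\lambda_{D+1}>T/(D+1)^2$, so (5) is at most $C\ell D_*\sqrt T$.

Next let $D$ be the number of eigenvalues below $T/k^2$, or $D=1$ if there are none. Then $\lambda_{D+1}\ge T/k^2$. By hypothesis $D\le k\sqrt{d_1/d_2}$, which gives $rD\sqrt{d_1d_2}\le k^2$. So (5) is also at most $C\ell k\sqrt T$.

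Finally, $d_2^3\le r^2d_1$ is equivalent to $d_1d_2\le k\sqrt{d_1/d_2}$. In that case the hypothesis holds for every spectrum.

**Lower bound.** We adapt the standard hypercube argument, used for low-rank bandits by Lu et al. (2021), to a prescribed spectrum.

Let $p=\min\{D_*,k\}$. Enumerate the matrix units $B_1,\dots,B_{d_1d_2}$ so that the first $k$ lie in the first $r$ columns. The action set consists of:

- the zero matrix;
- the matrices $\sqrt{(\lambda_j-1)/\lambda_{d_1d_2}}\,B_j$ for $\lambda_j>1$, each joined by an edge to the zero matrix;
- the matrices $p^{-1/2}\sum_{j\le p}\nu_jB_j$ for $\nu\in\{\pm1\}^p$.

There are no other edges. With $E^2=1/\lambda_{d_1d_2}$, we get $Q=\operatorname{diag}(\lambda_j)$ in this basis.

Set $c_0=\min\{1,\sqrt{\phi/(4k_\mu)}\}$, $\kappa=c_0\sqrt{p/T}$ and $\Theta_\nu=\kappa\sum_{j\le p}\nu_jB_j$. These matrices have rank at most $r$, and
$$\|\operatorname{vec}\Theta_\nu\|_Q^2\le\lambda_p\,p^2/T\le1.$$
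They therefore satisfy Assumptions 1 and 3.

Fix a policy. Let $x_t\in\mathbb R^p$ collect the first $p$ coordinates of its action in round $t$, so that $\|x_t\|\le1$. Under $\Theta_\nu$, the regret in that round is at least
$$c_\mu\kappa\sqrt p\,\Big(1-\Big\langle x_t,\frac{\nu}{\sqrt p}\Big\rangle\Big)\ge\frac{c_\mu\kappa\sqrt p}{2}\Big\|x_t-\frac{\nu}{\sqrt p}\Big\|^2\ge\frac{c_\mu\kappa}{2\sqrt p}\sum_{j\le p}\mathbf 1\{\nu_jx_{tj}\le0\}.\tag{14}$$

Let $\mathbb P_\nu$ be the law of the history, and let $\nu^j$ be $\nu$ with its $j$-th sign reversed. Two reward distributions with parameters $z,z'\in[-1,1]$ have Kullback–Leibler divergence at most $k_\mu(z-z')^2/(2\phi)$. By the chain rule,
$$\sum_{j\le p}\operatorname{KL}(\mathbb P_\nu,\mathbb P_{\nu^j})\le\frac{2k_\mu\kappa^2}{\phi}\sum_{t\le T}\mathbb E_\nu\|x_t\|^2\le\frac p2.$$
By the inequalities of Pinsker and Jensen, the average over $j$ of $\operatorname{TV}(\mathbb P_\nu,\mathbb P_{\nu^j})$ is at most $1/2$. Moreover,
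$$\mathbb P_\nu(\nu_jx_{tj}\le0)+\mathbb P_{\nu^j}(-\nu_jx_{tj}\le0)\ge1-\operatorname{TV}(\mathbb P_\nu,\mathbb P_{\nu^j}).$$
Hence, for each $t$, the average of $\mathbb P_\nu(\nu_jx_{tj}\le0)$ over $\nu$ and $j$ is at least $1/4$. Summing (14) over $t$ shows that some $\nu$ satisfies
$$\mathbb E_\nu R_T\ge\frac{c_\mu\kappa\sqrt p\,T}{8}=\frac{c_\mu c_0}{8}\,p\sqrt T.\qquad\square$$
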